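\documentclass[12pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,enumerate}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\top}
\newcommand{\tX}{\mathcal{X}}
\newcommand{\tY}{\mathcal{Y}}
\newcommand{\tZ}{\mathcal{Z}}
\newcommand{\tE}{\mathcal{E}}
\newcommand{\tC}{\mathcal{C}}
\newcommand{\bpi}{{\boldsymbol{\pi}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}[1]{\widehat{#1}}
\DeclareMathOperator{\tr}{tr}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{coro}{Corollary}

\title{\Large\bf A Sharp Threshold for Low-Rank Tensor Denoising\\
via Weighted Unfolding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the estimation of a $K$th order $n\times\cdots\times n$ tensor of low
Tucker rank in Gaussian noise. Zheng and Tomioka showed that ordinary unfolding
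succeeds at signal-to-noise ratio $Cn^{K/4}$, and later work located the
transition of that method exactly at $C=1$. We lower the constant to
\[
 c_K=\bigl((K-1)^{K-1}/K^K\bigr)^{1/4}\qquad(c_3\approx0.620,\ c_4\approx0.570).
\]
Above $c_Kn^{K/4}$, a weighted unfolding recovers every tensor of rank
$R=o(\sqrt n)$ at the parametric rate, whatever its condition number, in
$O(n^{K+1})$ operations. We then prove a matching low-degree lower bound: below
$c_Kn^{K/4}$, polynomials of degree up to a small multiple of $R^{1/K}$ do
asymptotically no better than the zero estimator. Some growth of the rank is
necessary for this barrier, since we also show that for bounded rank every
positive constant can be reached in polynomial time.
\end{abstract}

\section{Introduction}
Low-rank tensors are a standard model for multiway data, and they are usually
estimated from the singular vectors of their unfoldings, that is, by the
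higher-order singular value decomposition (HOSVD) \cite{HOSVD}. The basic
statistical model is
\begin{equation}\label{eq:model}
 \tY=\tX^*+\sigma\tE\in\R^{n\times\cdots\times n},
\end{equation}
where the order $K\ge3$ is fixed and $\tE$ has independent standard normal
entries. We write $\tX^*\in\mathcal T(R,\beta)$ if each of the $K$ unfoldings of
$\tX^*$ has rank at most $R$ and all its nonzero singular values are at least
$\beta$. How large must $\beta/\sigma$ be for an efficient algorithm to recover
$\tX^*$?

Zheng \& Tomioka \cite{ZT} proved that $\beta/\sigma\ge Cn^{K/4}$ suffices for
rank one, as conjectured by Richard \& Montanari \cite{RM}; see also Hopkins et
al.\ \cite{HSS}. They also gave a higher-rank bound that depends on the condition
number. For $K=3$ and $R=O(\sqrt n)$, Zhang \& Xia \cite{ZX} obtained the minimax
error when $C$ is large enough. They also showed that the exponent cannot be
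lowered, under a hypergraphic planted clique hypothesis. The constant needed by
unfolding is now known to be exactly $1$. This is due to Ben Arous et al.\
\cite{BHH} for rank one (see also Feldman \& Donoho \cite{FD}), and to Lebeau et
al.\ \cite{LCC} for fixed Tucker rank. To our knowledge, no smaller constant was
known for general Tucker tensors in any polynomial time.

A separate line of work concerns a symmetric rank-one signal with Boolean or
i.i.d.\ coordinates. There, Kothari \& Xu \cite{KX}, using the Kikuchi hierarchy
\cite{WEM}, and Li \cite{Li}, by counting hypergraphs, reach $cn^{K/4}$ for every
$c>0$. The exponent of their running time diverges as $c\to0$; see also
\cite{BKNPW}. Low-degree lower bounds show the same smooth trade-off
\cite{KMW,FS}. Thus dense rank-one tensor PCA has no critical constant, although
sparse tensor PCA does \cite{FS}.

In this paper we show that the Tucker problem has a critical constant once the
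rank may grow, and that this constant is smaller than $1$. It is
\[
 c_K:=\left(\frac{(K-1)^{K-1}}{K^K}\right)^{1/4}.
\]
The idea is that an unfolding below its own threshold still carries a little
information about its column space. This information can be used to weight the
other unfoldings, which in turn give better weights for the first. The number
$c_K^4$ is the point at which this feedback diverges. It is familiar in the theory
of random tensors as the critical point of the melonic graphs \cite{BGRR,Gur}.

Our contributions are as follows (see also Table~\ref{tab}).
\smallbreak
\noindent 1. For every $c>c_K$ and $R=o(\sqrt n)$, we recover all of
$\mathcal T(R,c\sigma n^{K/4})$ with Frobenius error $O(\sigma\sqrt{nR+R^K})$. The
cost is $O(n^{K+1})$ operations, the same order as the HOSVD
(Theorem~\ref{thm:main}).\\
2. For bounded $R$ and an arbitrary core, we reach every $c>0$ in polynomial time
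(Theorem~\ref{thm:bounded}).\\
3. For every $c<c_K$, we prove that polynomials of degree up to a small multiple
of $R^{1/K}$ fail on a random tensor of rank $R$ (Theorem~\ref{thm:lower}). It is
in this low-degree sense that we call the threshold sharp.

\begin{table}[tb]
\centering\small
\caption{Known and new results at signal-to-noise ratio $\beta/\sigma=cn^{K/4}$.}
\label{tab}
\smallbreak
\begin{tabular}{l|l|l|l}
Method & Signal & Constant & Cost\\\hline
Ordinary unfolding \cite{ZT} & rank one & $c$ large & $O(n^{K+1})$\\
Orthogonal iteration \cite{ZX} & $R=O(\sqrt n)$, $K=3$ & $c$ large & polynomial\\
Sharp analyses \cite{BHH,FD,LCC} & $R$ fixed & $c>1$ & $O(n^{K+1})$\\
Hierarchies \cite{KX,Li} & symmetric rank one & $c>0$ & $n^{O(c^{-4/(K-2)})}$\\\hline
{\bf Theorem \ref{thm:main}} & $R=o(\sqrt n)$ & $c>c_K$ & $O(n^{K+1})$\\
{\bf Theorem \ref{thm:bounded}} & $R$ fixed & $c>0$ & $n^{O(R^2c^{-4/(K-2)})}$\\
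{\bf Theorem \ref{thm:lower}} (lower bound) & random, rank $R$ & $c<c_K$ &
degree $\Omega(R^{1/K})$
\end{tabular}
\end{table}

\subsection*{Notation}
The mode-$k$ unfolding of $\tX$ is the $n\times n^{K-1}$ matrix $X_{(k)}$, and
$\tX\times_kA$ is obtained by applying $A$ to every mode-$k$ fiber. We write $U_k$
for the column space of $X^*_{(k)}$ and $P_k$ for the orthogonal projector onto it.
For an $n\times n$ matrix $W$, the Kronecker product $W^{[j]}$ has $W$ in mode $j$
and identities in the other modes. The norms $\|\cdot\|$ and $\|\cdot\|_F$ are the
spectral and Frobenius norms, and $\preceq$ is the semidefinite order. Throughout,
\[
 \tau:=n^{K/4}.
\]
Asymptotic notation refers to $n\to\infty$ and is uniform in $\tX^*$. We count
real arithmetic operations. A Gaussian sample costs one operation, and a symmetric
$n\times n$ eigendecomposition costs $O(n^3)$.

\section{The power of weighted unfolding}
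\subsection{A perturbation bound for weighted unfoldings}
Suppose we observe $\tY=\tX^*+s\tE$. For modes $j\ne k$ and a weight $W\succeq0$,
let
\[
 \Phi_{kj}(W)=X^*_{(k)}W^{[j]}X^{*\T}_{(k)},\qquad
 \wh\Phi_{kj}(W)=Y_{(k)}W^{[j]}Y_{(k)}^\T-s^2n^{K-2}\tr(W)\,I .
\]
Ordinary unfolding is the case $W=I$. The following lemma adapts the centering and
net argument of \cite{ZT}. It is proved in Appendix~\ref{app:pert}.

\begin{lemma}\label{lem:pert}
Let the unfoldings of $\tX^*$ have rank at most $R\le\sqrt n$. There is
$C_0=C_0(K,s)$ such that
\begin{equation}\label{eq:sandwich}
 \tfrac12\Phi_{kj}(W)-\nu I\preceq\wh\Phi_{kj}(W)\preceq\tfrac32\Phi_{kj}(W)+\nu I
\end{equation}
holds with probability $1-O(e^{-n})$
\begin{enumerate}[i)]
\item for any fixed $W\succeq0$, with $\nu=C_0n^{(K-1)/2}\|W\|_F$;
\item for all $W\succeq0$ simultaneously, with $\nu=C_0n^{(K-1)/2}\tr W$.
\end{enumerate}
When \eqref{eq:sandwich} holds, every unit vector $y$ orthogonal to the top $R$
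eigenvectors of $\wh\Phi_{kj}(W)$ satisfies $y^\T\Phi_{kj}(W)y\le4\nu$.
\end{lemma}

If $u^\T Wu\ge x$ for all unit $u\in U_j$ and $\|W\|_F\le\phi\sqrt n$, the signal
in \eqref{eq:sandwich} is of order at least $x\beta^2$, while the noise is
$O(\phi\tau^2)$. So the weight improves the squared signal-to-noise ratio by the
\emph{gain} $x/\phi$. A large constant gain is all we need. This is much less than
asking $W$ to be close to a multiple of $P_j$.

\subsection{Recovery below the unfolding threshold}
\begin{thm}\label{thm:main}
Fix $K\ge3$, $c>c_K$ and $\delta\in(0,1)$, and let $1\le R=o(\sqrt n)$. There is a
randomized algorithm that takes $(\tY,\sigma,R)$, uses $O(n^{K+1})$ operations, and
returns rank-$R$ projectors $\wh P_1,\dots,\wh P_K$ and a tensor $\wh\tX$ with the
following property. For all large $n$ and every $\tX^*\in\mathcal T(R,\beta)$ with
$\beta/\sigma\ge cn^{K/4}$, with probability at least $1-\delta$,
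\begin{equation}\label{eq:main}
 \max_k\|(I-\wh P_k)P_k\|\le C\,\frac{\sqrt n+\sqrt{R^{K-1}}}{\beta/\sigma},
 \qquad
 \|\wh\tX-\tX^*\|_F\le C\sigma\sqrt{nR+R^K}.
\end{equation}
The constant $C$ depends only on $K$ and $c$.
\end{thm}

The proof is in Appendix~\ref{app:main}. There is no incoherence assumption and no
upper bound on the singular values. The first bound tends to zero, and $nR+R^K$ is
the order of the number of parameters. The constant in the running time depends on
$K,c,\delta$; it is large and we have not tried to reduce it. Taking $R=1$ gives
the following.

\begin{coro}
Let $\tX^*=\beta u^{(1)}\circ\cdots\circ u^{(K)}$ with unit factors, and let
$\beta/\sigma\ge cn^{K/4}$ with $c>c_K$. For large $n$, in $O(n^{K+1})$ operations
one finds unit vectors such that, with probability at least $1-\delta$,
\[
 \min_\pm\|\hat u^{(k)}\pm u^{(k)}\|^2\le\frac{8C^2n}{(\beta/\sigma)^2},
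 \qquad k=1,\dots,K.
\]
\end{coro}

For $c<1$ the leading singular vectors of the unfoldings are asymptotically
orthogonal to the factors \cite{BHH}, so this result cannot come from a better
analysis of the estimator in \cite{ZT}. For bounded rank, more time buys a smaller
constant (proof in Appendix~\ref{app:bounded}).

\begin{thm}\label{thm:bounded}
If $R$ is fixed, the conclusion \eqref{eq:main} of Theorem~\ref{thm:main} can be
achieved for every $c\in(0,1]$ in $n^{O(R^2c^{-4/(K-2)})}$ operations. The constant
in the exponent depends only on $K$ and $\delta$.
\end{thm}

For $R=1$ this is the asymmetric counterpart of \cite{KX,Li}. The new point is that
the core is arbitrary.

\subsection{A matching lower bound}
Consider the random Tucker tensor
\begin{equation}\label{eq:prior}
 \tX^*=\tC\times_1A_1\cdots\times_KA_K ,
\end{equation}
where $\tC\in\R^{R\times\cdots\times R}$ has $\mathcal N(0,\beta^2/R^{K-1})$
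entries, each $A_k\in\R^{n\times R}$ has $\mathcal N(0,1/n)$ entries, and all
entries are independent. The zero estimator has risk $\E\|\tX^*\|_F^2=R\beta^2$. If
$R\to\infty$ and $R=o(n)$, the matrices $A_k$ and the unfoldings of $\tC$ have
diverging aspect ratios. By the standard bounds for Gaussian matrices
\cite[Corollary 5.35]{Ver}, all nonzero singular values of all unfoldings of
$\tX^*$ are then $(1+o(1))\beta$ with probability tending to one.

\begin{thm}\label{thm:lower}
Let $K\ge3$, $R\le n$, $\eps\in(0,1)$ and $\beta/\sigma\le(1-\eps)c_Kn^{K/4}$. Under
\eqref{eq:model} and \eqref{eq:prior}, every estimator $\wh\tX$ whose entries are
polynomials in $\tY$ of degree at most $D\le\eps R^{1/K}/(2K)$ satisfies
\[
 \E\|\wh\tX-\tX^*\|_F^2\ge R\beta^2-\frac{R^2\sigma^2}{2\eps}.
\]
\end{thm}

The proof is in Appendix~\ref{app:lower}. For example, take
$R=\lfloor n^{1/3}\rfloor$ and $\beta/\sigma=cn^{K/4}$. If $c>c_K$,
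Theorem~\ref{thm:main} gives relative error $o(1)$. If $0<c<c_K$, polynomials of
degree $n^{1/(4K)}$ have relative risk at least $1-o(1)$. Failure at
superlogarithmic degree is a standard form of evidence for computational hardness
\cite{SW}. It is not a lower bound against all polynomial-time algorithms, and our
own algorithm uses eigendecompositions as well as polynomials.

\section{Melonic weights for tensors}
We now define a class of matrix-valued polynomials, choose from it a weight with
large gain, and analyze the resulting estimator.

We use the standard device of splitting Gaussian noise. Given $\tX+s\tE$ and
positive $p_1,\dots,p_J$ summing to one, we can generate independent copies
$\tX+sp_i^{-1/2}\tE_i$. To do so, append $J-1$ independent pure noise tensors of
level $s$, apply an orthogonal $J\times J$ matrix with first column
$(\sqrt{p_i})_i$, and divide the $i$th output by $\sqrt{p_i}$.

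\subsection{Network polynomials}
\begin{defn}
A \emph{network} of color $k$ is a connected directed acyclic multigraph $G$ with
edges colored by $1,\dots,K$, including two dangling edges of color $k$, the input
and the output. Every vertex meets exactly one edge of each color, and has at least
one incoming and one outgoing edge. Placing $\tZ$ at each vertex and summing over
the indices of the internal edges gives an $n\times n$ matrix $G[\tZ]$. We allow
the network with one edge and no vertex, whose value is $I$.
\end{defn}

A network has an even number $2m(G)$ of vertices, and $Km(G)+1$ edges.
Isomorphisms must preserve the colors, the input and the output, but may ignore the
orientation. Since $G$ is connected and properly colored, it has no nontrivial
automorphism. A \emph{network polynomial} is a finite sum
\[
 F(\tZ)=\sum_Ga_G\,\tau^{-2m(G)}G[\tZ],\qquad |F|^2:=\sum_Ga_G^2,
\]
over pairwise non-isomorphic networks of one color, where neither the networks nor
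the $a_G$ depend on $n$. Matrices indexed by graphs have been used for tensor PCA
in \cite{ORT,KMW,Li}.

We call $\tZ$ \emph{admissible} for $F$ if its unfoldings have rank at most $R$ and
if, at every vertex of every network in $F$, it has spectral norm $O(\tau)$ as a
linear map from the incoming to the outgoing edges. Composing these maps shows that
$\|F(\tZ)\|=O(1)$.

The plug-in estimate $F(\tZ+\tE)$ is badly biased, so we use a U-statistic. Let
$d\ge2$ bound the number of vertices, and split $\tZ+\tE$ into $J=d^2$ independent
copies $\tZ+\sqrt J\tE_i$. Define $\wh F$ by replacing each $G[\tZ]$ with the
average value of $G$ over all ways of placing distinct copies at its vertices. This
plays the role that color coding plays in \cite{HS,Li}.

\begin{lemma}\label{lem:var}
Let $R=o(\sqrt n)$, let $\tZ$ be admissible for $F$, and let $P$ be a fixed
projector of rank at most $R$. Then
\[
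 \E\|\wh F\|_F^2\le(2|F|^2+o(1))\,n,\qquad
 \E\|P(\wh F-F(\tZ))P\|_F^2=O(R^2/n).
\]
\end{lemma}

The proof is in Appendix~\ref{app:var}. What matters is that the factor $2$ does
not depend on $F$.

\subsection{Choosing the weights}
For $\theta>0$ and an integer $L$, set $F_k^0=I$ and $x_0=1$, and define
\begin{equation}\label{eq:rec}
 F_k^{t+1}(\tZ)=\sum_{i=0}^L\Bigl(\frac{\sqrt\theta}{\tau^2}\,Z_{(k)}
 \Bigl[\bigotimes_{j\ne k}F_j^t(\tZ)\Bigr]Z_{(k)}^\T\Bigr)^i,
 \qquad
 x_{t+1}=\sum_{i=0}^L\bigl(\theta x_t^{K-1}\bigr)^i .
\end{equation}
The networks that appear are the melonic graphs. The next lemma is their classical
enumeration \cite{BGRR}; Appendix~\ref{app:main} includes a proof.

\begin{lemma}\label{lem:melon}
$F_k^t$ is a network polynomial with $|F_k^t|^2=x_t$, and each of its vertex maps
is an unfolding $Z_{(j)}$ or its transpose. If $\theta>c_K^4$, then
$\sup_{t,L}x_t=\infty$.
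\end{lemma}

We will see that $F_k^t$ is at least $x_t-o(1)$ on the signal directions that
matter, so its gain is $\sqrt{x_t}$. Admissibility requires singular values of size
$O(\tau)$, so the larger ones have to be removed first.

Fix $p\in(0,1)$ and $0<\theta<p^2c^4$. Split $\tY$ into $\tY_0,\dots,\tY_4$, with
weight $p$ for $\tY_0$ and $(1-p)/4$ for each of the others. Rescale so that
$\tY_0$ has noise level $1$. The others then have level $s=\sqrt{4p/(1-p)}$, and
\begin{equation}\label{eq:slack}
 \beta^2\ge pc^2\tau^2,\qquad pc^2>\sqrt\theta .
\end{equation}
Let $\eta=(R/\sqrt n)^{1/6}=o(1)$. Given network polynomials $F_1,\dots,F_K$ of
colors $1,\dots,K$, the estimator has four steps.
\begin{enumerate}[(i)]
\item \emph{Deflate}, using $\tY_1$. Let $V_k$ be the span of the top $R$ left
singular vectors of the mode-$k$ unfolding. Let $Q_k$ always denote the projector
onto $V_k^\perp$. While there are $j\ne k$ and a unit $y\perp V_k$ with
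$y^\T\wh\Phi_{kj}(I-Q_j)y>\eta^2\tau^2/4$, add $y$ to $V_k$.
\item \emph{Build the weights}, using $\tY_0$. Let
$\mathcal Q=Q_1\otimes\cdots\otimes Q_K$ and $\tZ=\mathcal Q\tX^*$. With fresh noise
$\tE'$, the tensor $\mathcal Q\tY_0+(I-\mathcal Q)\tE'$ has the law of $\tZ+\tE$.
Compute $\wh F_k$ from it and set
\[
 W_k=\bigl(\tfrac12(\wh F_k+\wh F_k^\T)\bigr)_++\eta^{-2}(I-Q_k),
\]
where $(\cdot)_+$ replaces negative eigenvalues by zero.
\item \emph{Unfold with weights}, using $\tY_2$. For each $k$ pick some $j\ne k$.
Let the columns of $O_k\in\R^{n\times R}$ be the top $R$ eigenvectors of
$\wh\Phi_{kj}(W_j)$.
\item \emph{Refine}. Let $S^{(k)}=\bigotimes_{j\ne k}O_j$, and let $\wh P_k$ project
onto the top $R$ left singular vectors of $(Y_3)_{(k)}S^{(k)}$. Return
$\wh\tX=\tY_4\times_1\wh P_1\cdots\times_K\wh P_K$.
\end{enumerate}
Step (iv) is not new. The matrices $S^{(k)}$ are the Kronecker subspaces of
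\cite{ZT}, and the update is one round of orthogonal iteration as in \cite{ZX}.

\subsection{Analysis}
Deflation in one mode could destroy the weak singular values of another. The loop
in step (i) prevents this: a direction is either seen by $V_k$ or keeps almost all
of its strength in $\tZ$. The subspaces $H_k$ below are used only in the analysis.

\begin{lemma}\label{lem:defl}
With probability $1-O(e^{-n})$, step (i) stops and there are subspaces
$H_k\subset\R^n$, with projectors $\Pi_k$, such that for every $k$:
\begin{enumerate}[a)]
\item $\dim V_k=O(\eta^4\sqrt n)$ and $\|Z_{(k)}\|=O(\tau)$;
\item $\|(I-\Pi_k)u\|^2\le\eta^{-1}\|(I-Q_k)u\|^2$ for all $u\in U_k$;
\item for each unit $y\in H_k$ there is $z\in\bigotimes_{j\ne k}H_j$ with
$\|z\|^2\ge\sqrt\theta\,\tau^2$ and $\|Z_{(k)}^\T y-z\|\le2K\sqrt\eta\,\tau$.
\end{enumerate}
\end{lemma}

\begin{prop}\label{prop:gain}
Let $x,\phi>0$ be constants with $|F_k|\le\phi$ for all $k$. Suppose that, whenever
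a)--c) hold, $\tZ$ is admissible for each $F_k$, and
\begin{equation}\label{eq:level}
 F_k(\tZ)\succeq0,\qquad y^\T F_k(\tZ)y\ge x-o(1)\quad\text{for all unit }y\in H_k.
\end{equation}
If $x/\phi\ge\Gamma:=72C_0\sqrt{K/(\delta\theta)}$, then for large $n$ the estimator
satisfies \eqref{eq:main} with probability at least $1-\delta$, where $C$ depends
only on $K$ and $p$.
\end{prop}

These are proved in Appendices~\ref{app:defl} and~\ref{app:gain}. Since $\Gamma$
does not depend on the $F_k$, Theorems~\ref{thm:main} and~\ref{thm:bounded} reduce
to finding polynomials of large gain.

\section{Conclusion}
Weighting each unfolding by what the other modes reveal lowers the required
signal-to-noise ratio from $n^{K/4}$ to $c_Kn^{K/4}$, at the same order of cost and
for all ranks $o(\sqrt n)$. When the rank grows polynomially, low-degree polynomials
cannot go below this constant. We do not know whether the algorithm extends to all
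$R=o(n)$, or what the exact cost below the threshold is as a function of $R$.

\appendix
\section{Proofs of the upper bounds}
\subsection{Proof of Lemma \ref{lem:pert}}\label{app:pert}
Write $X=X^*_{(k)}$, $E=E_{(k)}$ and $B=W^{[j]}$. Let $B'$ be obtained from $B$ by
replacing the identity in each mode $l\ne j,k$ with $P_l$. Then $XB=XB'$. For a unit
vector $y$, the Cauchy--Schwarz inequality for $B'$ bounds the cross term and gives
\begin{equation}\label{eq:cross}
 |y^\T(\wh\Phi_{kj}(W)-\Phi_{kj}(W))y|\le\tfrac12y^\T\Phi_{kj}(W)y
 +2s^2y^\T EB'E^\T y+s^2|y^\T EBE^\T y-\tr B|.
\end{equation}
Both $B$ and $B'$ have Frobenius norm at most $n^{(K-2)/2}\|W\|_F$ and spectral norm
at most $\|W\|_F$. Also $\tr B'\le R^{K-2}\tr W\le n^{(K-1)/2}\|W\|_F$.

The vector $E^\T y$ is standard Gaussian. By \cite[Lemma 1]{LM}, for
$M\in\{B,B'\}$,
\[
 |y^\T EME^\T y-\tr M|\le2\sqrt{6n}\,\|M\|_F+12n\|M\|\le17n^{(K-1)/2}\|W\|_F
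\]
with probability at least $1-2e^{-6n}$, where we used $K\ge3$. The sphere has a
$1/4$-net of size at most $9^n$, and the norm of a quadratic form is at most twice
its largest absolute value on the net \cite[Lemmas 5.2 and 5.4]{Ver}. A union bound
and \eqref{eq:cross} give i).

For ii), linearity in $W$ reduces the claim to $W=vv^\T$ with $\|v\|=1$. Then
$y^\T EME^\T y-\|y\|^2\tr M$ is a quadratic form in each of $y$ and $v$. We use a net
for each, which costs a factor $4$ and a union bound over $81^n\le e^{5n}$ pairs.

Finally, $\Phi_{kj}(W)$ has rank at most $R$. So the upper bound in
\eqref{eq:sandwich} shows that the $(R+1)$th eigenvalue of $\wh\Phi_{kj}(W)$ is at
most $\nu$. For $y$ as in the statement, the lower bound gives
$\frac12y^\T\Phi_{kj}(W)y-\nu\le\nu$.\qed

\subsection{Proof of Lemma \ref{lem:var}}\label{app:var}
Let $(J)_q=J(J-1)\cdots(J-q+1)$. Expanding each vertex into signal and noise gives
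\[
 \wh F=\sum_{q=0}^d\frac{J^{q/2}}{(J)_q}\sum_{i_1<\dots<i_q}
 \nabla^qF(\tZ)[\tE_{i_1},\dots,\tE_{i_q}].
\]
The summands are orthogonal in $L^2$, and the one with $q=0$ is $F(\tZ)$. Moreover
$(J)_q/J^q\ge1-q^2/(2J)\ge1/2$. Hence
\begin{equation}\label{eq:chaos}
 \E\|\wh F\|_F^2\le2\sum_{q=0}^d\frac{\|\nabla^qF(\tZ)\|_F^2}{q!},\qquad
 \E\|P(\wh F-F(\tZ))P\|_F^2\le2\sum_{q=1}^d\frac{\|\nabla^q(PFP)(\tZ)\|_F^2}{q!}.
\end{equation}
We have $\nabla^qF(\tZ)=\sum_{G,\iota}a_G\tau^{-2m(G)}T_{G,\iota}$. Here $\iota$
ranges over ordered lists of $q$ distinct vertices of $G$, and $T_{G,\iota}$ is the
tensor of order $Kq+2$ obtained by deleting these vertices and leaving their indices
free. The number of terms does not depend on $n$.

Fix a term, and let $m=m(G)$. Let $S$ be the set of remaining vertices, and let $b$
be the number of edges, dangling ones included, with exactly one endpoint in $S$.
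Exactly $(K|S|+b)/2$ edges touch $S$. Thus $T_{G,\iota}$ is the tensor product of
$Km+1-(K|S|+b)/2$ identity matrices and the contraction $\tZ_S$ of the copies of
$\tZ$ on $S$.

View $\tZ_S$ as a linear map from the edges entering $S$ to those leaving $S$.
Composing the vertex maps in topological order, as in \cite{MS}, shows that its
spectral norm is $O(\tau^{|S|})$. Each of its $b$ indices belongs to a copy of $\tZ$,
and so is confined to a subspace of dimension at most $R$. One of the two sides has
at most $b/2$ indices, so the rank is at most $R^{b/2}$. Since $\tau^4=n^K$,
\begin{equation}\label{eq:term}
 \tau^{-4m}\|T_{G,\iota}\|_F^2=O\bigl(n(R/n)^{b/2}\bigr).
\end{equation}

By acyclicity, every nonempty vertex set has an entering edge and a leaving edge. So
if $S\ne\emptyset$, then $b\ge2$ and \eqref{eq:term} is $O(R)=o(n)$. If
$S=\emptyset$, then $q=2m$, and $T_{G,\iota}$ is a product of Kronecker deltas along
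a pairing of its indices, with squared norm $n^{Km+1}$. The pairing determines
$(G,\iota)$, because the networks are non-isomorphic and have no nontrivial
automorphisms. Two different pairings give inner product at most $n^{Km}$. Therefore
\[
 \frac1{q!}\|\nabla^qF(\tZ)\|_F^2=n\sum_{G:\,2m(G)=q}a_G^2+o(n),
\]
and the first claim follows from \eqref{eq:chaos}.

For the second claim let $q\ge1$, and let $\ell\in\{0,1,2\}$ count the dangling
edges that do not touch $S$. On each of them $P$ replaces an identity factor, which
multiplies the squared norm by at most $R/n$. On the other dangling edges $P$ does
not increase the norm. So \eqref{eq:term} improves to $O(n(R/n)^{b/2+\ell})$, and it
suffices to show $b/2+\ell\ge2$. This is clear for $\ell=2$. If $\ell=1$, then
$S\ne\emptyset$ and $b\ge2$. If $\ell=0$, then $b$ counts both dangling edges, an
edge entering the nonempty deleted set, and an edge leaving it, so $b\ge4$.\qed

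\subsection{Proof of Lemma \ref{lem:defl}}\label{app:defl}
Work on the event that, for all $j\ne k$, Lemma~\ref{lem:pert} i) holds with $W=I$
and Lemma~\ref{lem:pert} ii) holds. Initially, and hence throughout the loop,
\[
 \|Q_kX^*_{(k)}\|^2\le4C_0\tau^2,\qquad\|Q_kX^*_{(k)}\|_F^2\le4C_0R\tau^2 .
\]
Let $h=R+32C_0R/\eta^2=O(\eta^4\sqrt n)$. As long as $\dim V_j\le h$,
\eqref{eq:sandwich} holds for $W=I-Q_j$ with
$\nu=O(\eta^4\tau^2)\le\eta^2\tau^2/16$. A vector $y$ added to $V_k$ then satisfies
\[
 \|X_{(k)}^{*\T}y\|^2\ge y^\T\Phi_{kj}(I-Q_j)y\ge\eta^2\tau^2/8,
\]
and adding it decreases $\|Q_kX^*_{(k)}\|_F^2$ by $\|X_{(k)}^{*\T}y\|^2$. So at most
$32C_0R/\eta^2$ vectors are added in each mode, and no dimension ever exceeds $h$.
This proves a). (Outside the event, we abort if a dimension exceeds $h$.) When the
loop stops, \eqref{eq:sandwich} gives
\begin{equation}\label{eq:stop}
 y^\T\Phi_{kj}(I-Q_j)y\le\eta^2\tau^2\quad\text{for all $j\ne k$ and unit }y\perp V_k.
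\end{equation}

Let $(u_i)$ be an orthonormal basis of $U_k$ with $P_kQ_ku_i=\lambda_iu_i$. The
vectors $Q_ku_i$ are orthogonal, with squared norms $\lambda_i\in[0,1]$. Define
\[
 H_k=\text{Span}\{Q_ku_i:\lambda_i\ge1-\eta\}.
\]
Then $\Pi_ku_i=Q_ku_i$ if $\lambda_i\ge1-\eta$, and $\Pi_ku_i=0$ otherwise. For
$u=\sum_it_iu_i$,
\[
 \|(I-\Pi_k)u\|^2=\sum_{\lambda_i\ge1-\eta}(1-\lambda_i)t_i^2
 +\sum_{\lambda_i<1-\eta}t_i^2\le\eta^{-1}\sum_i(1-\lambda_i)t_i^2,
\]
which is b).

For c), let $y\in H_k$ be a unit vector. Then $y\perp V_k$ and
$\|P_ky\|^2\ge1-\eta$. So $z_0=X_{(k)}^{*\T}y\in\bigotimes_{j\ne k}U_j$ has
$\|z_0\|^2\ge(1-\eta)\beta^2$. By \eqref{eq:stop},
$\|(I-Q_j)^{[j]}z_0\|\le\eta\tau$. Applying b) to the mode-$j$ fibers of $z_0$ gives
$\|(I-\Pi_j)^{[j]}z_0\|\le\sqrt\eta\,\tau$. By telescoping, both
$Z_{(k)}^\T y=(\bigotimes_{j\ne k}Q_j)z_0$ and $z:=(\bigotimes_{j\ne k}\Pi_j)z_0$ are
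within $K\sqrt\eta\,\tau$ of $z_0$. By \eqref{eq:slack},
$\|z\|^2\ge\sqrt\theta\,\tau^2$ for large $n$.\qed

\subsection{Proof of Proposition \ref{prop:gain}}\label{app:gain}
Condition on an outcome of step (i) for which a)--c) hold. By a),
$\|\eta^{-2}(I-Q_k)\|_F=O(n^{1/4})$. Lemma~\ref{lem:var} and Markov's inequality
show that, with probability at least $1-\delta/2$, for all $k$,
\[
 \|W_k\|_F\le3\phi\sqrt{Kn/\delta},\qquad\|P_k(\wh F_k-F_k(\tZ))P_k\|=o(1).
\]
Let $u\in U_k$ be a unit vector, and write $u'=\Pi_ku$ and $u''=u-u'$. Since
$F_k(\tZ)\succeq0$, we have
$u^\T F_k(\tZ)u\ge\frac12u'^\T F_k(\tZ)u'-u''^\T F_k(\tZ)u''$. With b),
\eqref{eq:level} and $\|F_k(\tZ)\|=O(1)$, this gives
\[
 u^\T W_ku\ge\tfrac x2\|u'\|^2+(\eta^{-1}-O(1))\|u''\|^2-o(1)\ge x/3 .
\]
Hence $\Phi_{kj}(W_j)\succeq\frac x3X^*_{(k)}X^{*\T}_{(k)}\succeq
\frac x3\sqrt\theta\,\tau^2P_k$. The weights are independent of $\tY_2$, so
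Lemma~\ref{lem:pert} i) applies with $\nu\le3C_0\phi\sqrt{K/\delta}\,\tau^2$. It
yields
\[
 \|(I-O_kO_k^\T)P_k\|^2\le\frac{12\nu}{x\sqrt\theta\,\tau^2}
 \le\frac{\Gamma\phi}{2x}\le\frac12 .
\]

Thus $P_jO_jO_j^\T P_j\succeq\frac12P_j$ for all $j$, and $A=X^*_{(k)}S^{(k)}$
satisfies $AA^\T\succeq2^{1-K}X^*_{(k)}X^{*\T}_{(k)}$. In step (iv) we observe
$A+\Delta$, where $\Delta$ is an $n\times R^{K-1}$ matrix of independent
$\mathcal N(0,s^2)$ entries. With probability $1-O(e^{-n/2})$ we have
$\|\Delta\|\le2s(\sqrt n+\sqrt{R^{K-1}})$ \cite[Corollary 5.35]{Ver}. Since $A$ has
rank at most $R$, $\|(I-\wh P_k)(A+\Delta)\|\le\|\Delta\|$. Therefore
\[
 \beta\|(I-\wh P_k)P_k\|\le\|(I-\wh P_k)X^*_{(k)}\|
 \le2^{(K-1)/2}\|(I-\wh P_k)A\|\le2^{(K+1)/2}\|\Delta\|.
\]
This is the first bound in \eqref{eq:main}. The noise in $\wh\tX$ is a Gaussian
vector of level $s$ in dimension $R^K$. So, with probability $1-O(e^{-n/2})$,
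\[
 \|\wh\tX-\tX^*\|_F\le\sqrt R\sum_k\|(I-\wh P_k)X^*_{(k)}\|+s(\sqrt{R^K}+\sqrt n),
\]
which gives the second bound. The total failure probability is at most
$\delta/2+o(1)$.\qed

\subsection{Proofs of Lemma \ref{lem:melon} and Theorem \ref{thm:main}}
\label{app:main}
\begin{proof}[Proof of Lemma \ref{lem:melon}]
Expand \eqref{eq:rec}. A term of $F_k^{t+1}$ is a chain of at most $L$ blocks linked
by edges of color $k$. A block consists of two end vertices joined by $K-1$ networks,
namely one term of $F_j^t$ for each $j\ne k$. Orient everything from input to output.
The result is a network whose vertex maps are unfoldings or their transposes, and its
coefficient is $\theta^{m(G)/2}$.

Distinct terms give non-isomorphic networks. Indeed, the ends of a block are joined
by $K-1\ge2$ edge-disjoint paths. So the internal edges whose removal separates the
input from the output are exactly the links of the chain. The graph thus determines
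the blocks, their order and their end vertices. Deleting the end vertices recovers
the inner networks, and we conclude by induction. It follows that
$|F_k^t|^2=\sum_G\theta^{m(G)}$ obeys the same recursion as $x_t$.

The number $x_t$ is nondecreasing in both $t$ and $L$. Suppose its supremum $x$ is
finite. Passing to the limit gives $x\ge\sum_{i\ge0}(\theta x^{K-1})^i$, and hence
$x\ge1+\theta x^K$. Then $\theta\le(x-1)/x^K$. The right side is largest at
$x=K/(K-1)$, where it equals $c_K^4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Choose $p$ and $\theta$ with $c_K^4<\theta<p^2c^4$. Then choose constants $t$ and $L$
with $x_t\ge\Gamma^2$, and use $F_k=F_k^t$. By Lemma~\ref{lem:melon} and a), $\tZ$ is
admissible at every level of the recursion.

We prove \eqref{eq:level} with $x=x_t$ by induction on $t$; the case $t=0$ is
trivial. Let $\Sigma\succeq0$ be the matrix raised to the power $i$ in
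\eqref{eq:rec}. For a unit $y\in H_k$ take $z$ from c). Since $\|z\|=O(\tau)$ and
$\|F_j^t(\tZ)\|=O(1)$,
\[
 y^\T\Sigma y=\frac{\sqrt\theta}{\tau^2}\,
 z^\T\Bigl[\bigotimes_{j\ne k}\Pi_jF_j^t(\tZ)\Pi_j\Bigr]z+o(1)
 \ge\theta x_t^{K-1}-o(1).
\]
Jensen's inequality gives $y^\T\Sigma^iy\ge(y^\T\Sigma y)^i$, and summing over $i$
completes the induction. Proposition~\ref{prop:gain} now applies with
$\phi=\sqrt{x_t}$.

It remains to count operations. A mode product, or the product of an unfolding with
the transpose of another, costs $O(n^{K+1})$. A melonic network with arbitrary
tensors at its vertices is evaluated from the inside out by $O(1)$ such products.
There are $O(1)$ networks and placements, so step (ii) costs $O(n^{K+1})$. The same
bound holds for steps (iii) and (iv) and for the start of step (i). The loop has
$O(\sqrt n)$ rounds. Each round updates the matrices $\wh\Phi$ by terms
$\wh\Phi(yy^\T)$, at cost $O(n^K)$, and performs $O(1)$ products and
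eigendecompositions of $n\times n$ matrices.
\end{proof}

\subsection{Proof of Theorem \ref{thm:bounded}}\label{app:bounded}
Take $p=1/2$ and $\theta=c^4/5$. We describe $F_1$; the other colors are symmetric.
Let $A(g)$ be the $n\times n$ matrix obtained by contracting modes $3,\dots,K$ of
$\tZ$ with vectors $g=(g_3,\dots,g_K)$. For independent standard Gaussian $g_j$, set
\[
 F_1(\tZ)=\tau^{-2m}\,\E_g\bigl[(A(g)A(g)^\T)^m\bigr]\succeq0 .
\]
By Wick's formula this is a sum of $\mu=((2m-1)!!)^{K-2}$ networks with $a_G=1$. Each
is a path on $2m$ vertices with alternating colors $1$ and $2$, together with a
perfect matching in each other color. We orient all edges along the path. The path
fixes the order of the vertices, so the networks are non-isomorphic and
$|F_1|^2=\mu$. Since $R$ is fixed, $\|\tZ\|_F=O(\tau)$, and $\tZ$ is admissible.

Let $y\in H_1$ be a unit vector. Expand $\tZ$ in orthonormal bases of the column
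spaces of $Z_{(3)},\dots,Z_{(K)}$. By c), some tuple $w=(w_3,\dots,w_K)$ of basis
vectors has $\|A(w)^\T y\|^2\ge(\sqrt\theta-o(1))\tau^2R^{2-K}$. The conditional mean
of $A(g)$ given the numbers $g_j^\T w_j$ is $A(w)\prod_jg_j^\T w_j$. Two applications
of Jensen's inequality give
\[
 y^\T F_1(\tZ)y\ge\tau^{-2m}\E\|A(g)^\T y\|^{2m}
 \ge\tau^{-2m}\mu\|A(w)^\T y\|^{2m}\ge x-o(1),
\]
where $x=\mu(\sqrt\theta R^{2-K})^m$. With $\phi=\sqrt\mu$ and
$(2m-1)!!\ge(m/e)^m$,
\[
 (x/\phi)^2\ge\bigl(\theta\,(m/(eR^2))^{K-2}\bigr)^m .
\]
This is at least $\Gamma^2$ once $m\ge2eR^2\theta^{-1/(K-2)}$ and $2^m\ge\Gamma^2$.
Both hold for some $m=O(R^2c^{-4/(K-2)})$, so Proposition~\ref{prop:gain} applies.
Direct summation evaluates each network in $O(n^{Km+1})$ operations.\qed

\section{Proof of the lower bound}\label{app:lower}
For perfect matchings $\rho,\pi$ of $\{1,\dots,2m\}$, let $f(\rho,\pi)$ be the number
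of connected components of $\rho\cup\pi$. For every real $N>0$,
\begin{equation}\label{eq:chi}
 \sum_\pi N^{f(\rho,\pi)}=\prod_{i=0}^{m-1}(N+2i)\le N^me^{m^2/N}.
\end{equation}
For integer $N$ the identity is Wick's formula for the $m$th moment of $\chi^2_N$,
and both of its sides are polynomials in $N$.

Write $\bpi=(\pi_1,\dots,\pi_K)$. Call $(\rho,\bpi)$ \emph{connected} if the union of
the $K+1$ matchings is connected. In that case define its deficit, a variant of the
degree of a colored graph \cite{Gur}, by
\[
 \omega(\rho,\bpi)=(K-1)m+1-\sum_{k=1}^Kf(\rho,\pi_k).
\]
The symbol $\sum^c$ denotes a sum restricted to connected $(\rho,\bpi)$. We use two
lemmas, which are proved after the theorem.

\begin{lemma}\label{lem:rigid}
Let $K\ge3$. If $(\rho,\bpi)$ and $(\rho',\bpi)$ are connected, with deficits
$\omega$ and $\omega'$, then $\omega,\omega'\ge0$ and
$m-f(\rho,\rho')\le(K-1)(\omega+\omega')$.
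\end{lemma}

\begin{lemma}\label{lem:count}
For real $N\ge4m$,
\[
 \frac1{(2m-1)!}\sum\nolimits^c_{\rho,\bpi}N^{-\omega(\rho,\bpi)}
 \le c_K^{-4m}e^{2Km^2/N}.
\]
\end{lemma}

\subsection{Proof of Theorem \ref{thm:lower}}
Take $\sigma=1$, and put $\theta=\beta^4/n^K$ and $N=R^{1/K}$. We use the cumulant
bound of Schramm \& Wein \cite[Theorem 2.2]{SW}, which was applied to rank-one tensor
PCA in \cite{FS}. It concerns $Y=X+E$, where $E$ is a standard Gaussian vector
independent of $X$, and a scalar function $\xi$ of $X$, all with finite moments. It
states that every polynomial $\psi$ of degree at most $D$ satisfies
\[
 \E(\psi(Y)-\xi)^2\ge\E\xi^2-\sum_{d=0}^D\frac1{d!}
 \sum_{i_1,\dots,i_d}\kappa(\xi,X_{i_1},\dots,X_{i_d})^2,
\]
where $\kappa$ is the joint cumulant. Let $\kappa_d$ be the array of all joint
cumulants of $d$ entries of $\tX^*$. It vanishes for odd $d$, because $\tX^*$ and
$-\tX^*$ have the same law. Summing over the entries $\xi$ of $\tX^*$,
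\begin{equation}\label{eq:sw}
 \E\|\wh\tX-\tX^*\|_F^2\ge R\beta^2-\sum_{1\le m\le D}
 \frac{\|\kappa_{2m}\|_F^2}{(2m-1)!}.
\end{equation}

A joint cumulant of products of centered Gaussians is the sum over the Wick pairings
that connect all the products \cite{LS}. In \eqref{eq:prior}, a pairing consists of a
matching $\rho$ of the core entries and a matching $\pi_k$ of the entries of each
$A_k$. Summing over the core indices gives the factor $R^{\sum_kf(\rho,\pi_k)}$. Thus
\[
 \kappa_{2m}=\beta^{2m}n^{-Km}R\sum_\bpi
 \Bigl(\sum\nolimits^c_\rho R^{-\omega(\rho,\bpi)}\Bigr)\mathbf 1_\bpi ,
\]
where $\mathbf 1_\bpi$ is the indicator that, for every $k$, the mode-$k$ indices
agree along $\pi_k$. The Gram matrix of these arrays has entries
$\prod_kn^{f(\pi_k,\pi_k')}$. By \eqref{eq:chi} its row sums, and hence its spectral
norm, are at most $n^{Km}e^{Km^2/n}$. Therefore
\[
 \|\kappa_{2m}\|_F^2\le R^2\theta^me^{Km^2/n}\sum_\bpi
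 \sum\nolimits^c_\rho\sum\nolimits^c_{\rho'}
 N^{-K(\omega(\rho,\bpi)+\omega(\rho',\bpi))}.
\]
Lemma~\ref{lem:rigid} gives $K(\omega+\omega')\ge\omega+m-f(\rho,\rho')$. So, by
\eqref{eq:chi}, the sum over $\rho'$ is at most $N^{-\omega(\rho,\bpi)}e^{m^2/N}$.
Since $m\le D\le\eps N/(2K)$, Lemma~\ref{lem:count} applies. Using $N\le n$,
\[
 \frac{\|\kappa_{2m}\|_F^2}{(2m-1)!}\le R^2(1-\eps)^{4m}e^{(3K+1)m^2/N}
 \le R^2e^{-2\eps m}.
\]
Now $\sum_{m\ge1}e^{-2\eps m}\le1/(2\eps)$, and \eqref{eq:sw} gives the theorem.\qed

\subsection{Proof of Lemma \ref{lem:rigid}}
For a matching $\pi$, let $\Lambda_\pi\subset\mathbb F_2^{2m}$ be the space of vectors
that are constant on each pair of $\pi$. It has dimension $m$ and equals its own
orthogonal complement under the standard bilinear form. Also
$\dim(\Lambda_\rho\cap\Lambda_\pi)=f(\rho,\pi)$.

Let $d_k=m-f(\rho,\pi_k)$ be the codimension of $\Lambda_\rho\cap\Lambda_{\pi_k}$ in
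$\Lambda_\rho$, so that $\sum_kd_k=m-1+\omega$. By connectivity, the intersection of
these $K$ subspaces is the line spanned by the all-ones vector. It has codimension
$m-1$, so $\omega\ge0$. Define
\[
 B_k=\Lambda_\rho\cap\bigcap_{j\ne k}\Lambda_{\pi_j},\qquad B=B_1+\dots+B_K .
\]
Then $\dim B_k\ge m-\sum_{j\ne k}d_j=1+d_k-\omega$.

The $B_k$ are independent modulo the constant vectors. Indeed, suppose $\sum_kb_k$ is
constant with $b_k\in B_k$. All $b_j$ with $j\ne k$ lie in $\Lambda_{\pi_k}$, so $b_k$
does too, and hence $b_k$ is constant. Therefore
\[
 \dim B\ge1+\sum_k(d_k-\omega)=m-(K-1)\omega .
\]

Define $B_l'$ and $B'$ in the same way from $\rho'$. For any $k,l$ there is
$j\notin\{k,l\}$, because $K\ge3$. Both $B_k$ and $B'_l$ lie in $\Lambda_{\pi_j}$, so
they are orthogonal. Thus $B\perp B'$. The rank of the bilinear form on
$\Lambda_\rho\times\Lambda_{\rho'}$ is then at most the sum of the codimensions of $B$
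and $B'$, which is at most $(K-1)(\omega+\omega')$. Its left kernel is
$\Lambda_\rho\cap\Lambda_{\rho'}$, so this rank equals $m-f(\rho,\rho')$.\qed

\subsection{Proof of Lemma \ref{lem:count}}
Let $\alpha_m$ be the sum of $N^{\sum_kf(\rho,\pi_k)}/(2m)!$ over all $(\rho,\bpi)$ on
$2m$ points, with $\alpha_0=1$. Let $\gamma_m$ be the same sum over connected
$(\rho,\bpi)$. By \eqref{eq:chi},
\[
 \alpha_m=\frac1{2^mm!}\prod_{i=0}^{m-1}(N+2i)^K .
\]
The power of $N$ is multiplicative over components, so
$\sum_m\alpha_mt^m=\exp(\sum_{m\ge1}\gamma_mt^m)$ as formal power series.
Differentiating gives $l\alpha_l=\sum_{m=1}^lm\gamma_m\alpha_{l-m}$. All terms are
nonnegative, so $m\gamma_m\le(M+m)\alpha_{M+m}/\alpha_M$ for every integer $M\ge0$.
The quantity to be bounded equals $2m\gamma_mN^{-(K-1)m-1}$, and is therefore at most
\[
 \frac{2(M+m)}N\prod_{i=M}^{M+m-1}\frac{(1+2i/N)^K}{2(i+1)/N}.
\]
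Choose $M=\lfloor N/(2K-2)\rfloor$. The prefactor is at most
$\frac1{K-1}+\frac12\le1$. In the product, $2(i+1)/N\ge\frac1{K-1}$ and
$1+2i/N\le\frac K{K-1}e^{2m/N}$. So each of the $m$ factors is at most
\[
 \frac{K^K}{(K-1)^{K-1}}\,e^{2Km/N}=c_K^{-4}e^{2Km/N},
\]
which proves the lemma.\qed

\end{document}
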